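# A sharp threshold for detecting copula coefficients of high degree from ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest asymptotic power that a test of independence can have, with unknown margins, against a bivariate copula density $1+\rho\,a(u)b(v)$ with $\rho\to0$. The factors may be cosines, tapered Legendre polynomials or similar oscillating functions. Each degree is assumed to be $o(n)$, and either much smaller or much larger than $\sqrt n$. When both degrees are below $\sqrt n$, ranks lose nothing. When both are above, there is a phase transition of the kind known for spiked random matrices. For cosines of such degrees $j$ and $k$, let $z$ be the limit of $n|\rho|/(\pi\sqrt{jk})$. If $z<1$, the rank log-likelihood ratio is asymptotically normal with variance $-\frac12\log(1-z^4)$, and no test is consistent. If $1\le z<\infty$, there is a consistent rank test. We also treat all densities within a small uniform distance $\varepsilon$ of $1$ whose Legendre coefficients vanish below degree $k$ in each variable, and have a sum of squares of order $\varepsilon^2$ at degrees of order $k$. The sample size needed to detect them is of order $\varepsilon^{-2}+k/\varepsilon$.

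**Keywords.** Copula coefficients · Rank tests of independence · Power envelope · Legendre polynomials · Spiked models

## 1 Introduction

Let $(X,Y)$ be a random pair with continuous marginal distribution functions $F_1$ and $F_2$. Its copula is the law of $(U,V)=(F_1(X),F_2(Y))$. If the copula has a square integrable density $c$, then
$$
c(u,v)=\sum_{\mathbf m\in\mathbb N^2}\rho_{\mathbf m}Q_{m_1}(u)Q_{m_2}(v),\qquad \rho_{\mathbf m}=\mathbb E\,Q_{m_1}(U)Q_{m_2}(V),
$$
where the $Q_m$ are the orthonormal Legendre polynomials on $[0,1]$. Independence means that $\rho_{\mathbf m}=0$ for all $\mathbf m\ne\mathbf 0$.

Ngounou Bakam and Pommeret (2020) call the $\rho_{\mathbf m}$ *copula coefficients* and estimate them from ranks. They report that their choice of degree recognises independence very well, and suggest turning it into a test. Tests based on these coefficients go back to Kallenberg and Ledwina (1999). Other bases, notably the cosines, are also used (Kossumov et al., 2026). Behind all such procedures lies one question: how large must a coefficient of a given degree be before any procedure can detect it?

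For a fixed degree the answer is classical. A coefficient of order $n^{-1/2}$ is detectable, and a linear rank statistic is asymptotically as powerful as the Neyman–Pearson test with known margins (Behnen, 1971; Hájek et al., 1999; Genest and Verret, 2005). Recent work gives the efficiency of particular rank tests (Shi et al., 2022; Baringhaus and Grübel, 2026). Sinusoidal densities of increasing frequency are a standard benchmark (Sejdinovic et al., 2013). When the joint density is specified, a bounded coefficient of size $\rho$ needs of order $\rho^{-2}$ observations at any frequency; see Berrett et al. (2021, Theorem 1), who also obtain minimax rates over smoothness classes. These results do not give the best power when the margins are unknown and the degree is large.

In this paper we compute that power. Consider for instance
$$
c(u,v)=1+2\rho\cos(\pi ju)\cos(\pi kv),\tag{1}
$$
with $\sqrt n\ll j,k\ll n$ and $n|\rho|/(\pi\sqrt{jk})\to z<\infty$. Let $\Phi$ be the normal distribution function and $q_\alpha=\Phi^{-1}(1-\alpha)$. Theorem 1 shows that the best power at level $\alpha$ tends to
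$$
\Phi\Big(\sqrt{-\tfrac12\log(1-z^4)}-q_\alpha\Big)\quad\text{if }z<1,\qquad 1\quad\text{if }z\ge1.\tag{2}
$$
Detection thus becomes asymptotically certain at the sample size $\pi\sqrt{jk}/|\rho|$, which is of larger order than $\rho^{-2}$. The theorem also covers tapered Legendre polynomials, and the cases in which one or both degrees are $o(\sqrt n)$. Theorem 2 shows that the order $k/|\rho|$ does not depend on a product form or on regular oscillation.

The mechanism is as follows. A rank locates an observation only to within $n^{-1/2}$. Along the ordered sample, a basis function of higher degree is therefore a wave whose phase performs an unobserved random walk. The permutation matrix of the sample then behaves like noise plus a hidden matrix of rank one. The transition in (2) is the analogue of that of Baik et al. (2005), and the power has the form found for Gaussian spiked models by Onatski et al. (2013) and El Alaoui and Jordan (2018). We know of no earlier occurrence for the ranks of a bivariate sample.

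Several ideas come from that literature. Conditioned second moments with sub-Gaussian overlaps are used by Perry et al. (2018). Identifying a limit through its Taylor coefficients follows Bordenave et al. (2022). The main work here is to replace independent noise by a permutation, and to obtain the exact sub-Gaussian constant for overlaps of order statistics.

Section 2 defines the tests and Section 3 states the results. Section 4 evaluates the formulas, and Section 5 concludes. The proofs are in the Appendix.

## 2 Construction of the tests

We observe $n$ independent copies of $(X,Y)$. Let $\tau(i)$ be the $Y$-rank of the observation whose $X$-rank is $i$. Under independence, denoted by $\mathbb P_0$, the permutation $\tau$ is uniform. Its likelihood ratio under a copula density $c$ is (Hoeffding, 1951)
$$
L_n(\tau)=\mathbb E\prod_{i=1}^n c(U_{(i)},V_{(\tau(i))}),\tag{3}
$$
where the expectation is over two independent ordered uniform samples.

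Let $\mathcal P_n(c,\alpha)$ be the power of the randomised level $\alpha$ test that rejects for large $L_n$. This is the *power envelope* of rank tests. It is nondecreasing in $n$, since the ranks of a random subsample can be computed from $\tau$. Let $n^*(c;\alpha,\gamma)$ be the least $n$ with $\mathcal P_n(c,\alpha)\ge\gamma$.

A copula with a single coefficient has density
$$
c_n(u,v)=1+\rho_n\,a_n(u)\,b_n(v),\tag{4}
$$
where $a_n$ and $b_n$ are uniformly bounded and have integral zero. We usually drop the index $n$. Expanding (3) gives
$$
L_n=\sum_{d=0}^n\rho^d\sum_{|I|=d}\mathbb E\Big[\prod_{i\in I}a(U_{(i)})\Big]\,\mathbb E\Big[\prod_{i\in I}b(V_{(\tau(i))})\Big].
$$
Let $T_{n,D}$ be the sum over $d\le D$. It is a rank statistic with $O(n^D)$ terms, and $D=1$ gives the classical locally most powerful rank test.

We consider two kinds of factors, each with a scale $\sigma_a$.

* The factor $a_n$ is **slow** if its Lipschitz constant is $o(\sqrt n)$ and $\int a_n^2$ is bounded away from zero. We put $\sigma_a=n\int a_n^2$.
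* It is **fast** if, uniformly on $[0,1]$,
$$
a_n(u)=\sqrt2\,A(u)\cos\big(\omega_n\Psi(u)+\psi_n\big)+O(1/\omega_n),\qquad \sqrt n\ll\omega_n\ll n .
$$
Here $A\not\equiv0$ is Lipschitz, $\Psi\in C^2[0,1]$ with $\Psi'>0$, and $\psi_n$ is any real number. We put
$$
\sigma_a=\kappa\,n^{3/2}/\omega_n,\qquad \kappa^2=\int_0^1A^4/\Psi'^2 .
$$

**Remark 1.** The cosine $\sqrt2\cos(\pi ju)$ is slow if $j\ll\sqrt n$. It is fast if $\sqrt n\ll j\ll n$, with $\omega=j$ and $\kappa=1/\pi$.

**Remark 2.** Let $\chi\not\equiv0$ be a Lipschitz taper with compact support in $(0,1)$, and let $a=\chi Q_j-\int\chi Q_j$. This factor is slow or fast in the same ranges. Laplace's formula (Szegő, 1975, Theorem 8.21.2) gives $\omega=j+\frac12$, and on the support of $\chi$ it gives $\Psi(u)=\arccos(1-2u)$ and $A^2=\chi^2\Psi'/\pi$. Hence $\kappa^2=\pi^{-2}\int\chi^4$. Some taper is needed: $1+\rho Q_jQ_k$ is nonnegative only for $\rho=O((jk)^{-1/2})$, which is undetectable even with known margins when $j,k\gg\sqrt n$.

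## 3 Some properties of the tests

### 3.1 Elementary properties

With unknown margins, the envelope bounds all tests.

**Proposition 1.** *Suppose that a test has level $\alpha$ under independence for all continuous margins. For every copula density $c$, the infimum of its power over continuous margins is at most $\mathcal P_n(c,\alpha)$.*

The Legendre coefficients show exactly where the classical theory stops.

**Proposition 2.** *Let $c_n$ be copula densities with $\|c_n-1\|_\infty\to0$ and $n\sum_{\mathbf m\ne\mathbf 0}\rho_{\mathbf m}^2\to h^2$, where $0<h<\infty$. Then $\mathcal P_n(c_n,\alpha)$ tends, for every $\alpha\in(0,1)$, to the known-margin power $\Phi(h-q_\alpha)$ if and only if*
$$
n\sum_{\mathbf m}\rho_{\mathbf m}^2\min\Big(1,\frac{m_1^2+m_2^2}{n}\Big)\to0 .\tag{5}
$$

### 3.2 Asymptotic power

The following is our main result.

**Theorem 1.** *Let $c_n$ be given by (4), each factor being slow or fast. Fix $\alpha\in(0,1)$ and suppose that*
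$$
z_n:=|\rho_n|\sqrt{\sigma_a\sigma_b/n}\to z\in[0,\infty).
$$
*Put*
$$
\mathcal V=\begin{cases}z^2&\text{if both factors are slow},\\ z^4/2&\text{if exactly one is fast},\\ -\frac12\log(1-z^4)&\text{if both are fast and }z<1.\end{cases}
$$

*(i) In these three cases, $\log L_n$ converges in law under $\mathbb P_0$ to $N(-\mathcal V/2,\mathcal V)$, and*
$$
\mathcal P_n(c_n,\alpha)\to\Phi(\sqrt{\mathcal V}-q_\alpha).
$$
*The level $\alpha$ test that rejects for large $T_{n,D}$ attains this power when $n\to\infty$ and then $D\to\infty$.*

*(ii) In the last two cases, the total variation distance between the laws of $\tau$ under $\rho_n$ and under $-\rho_n$ tends to zero.*

*(iii) If both factors are fast and $z\ge1$, then $\mathcal P_n(c_n,\alpha)\to1$.*

The assumptions imply $\rho_n\to0$, so $c_n$ is a copula density for large $n$. By (ii), ranks can carry evidence that a coefficient is nonzero while carrying none about its sign.

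**Corollary 1.** *Let $c$ be given by (1), with $j=k$ and $0\ne\rho\to0$. Fix $0<\alpha<\gamma<1$ and put $h=q_\alpha-q_\gamma$. Then*
$$
n^*(c;\alpha,\gamma)\sim\begin{cases}h^2/\rho^2&\text{if }k|\rho|\to0,\\ (1-e^{-2h^2})^{1/4}\,\pi k/|\rho|&\text{if }k|\rho|\to\infty.\end{cases}
$$

### 3.3 Sample size for general copulas

We now drop the product form.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $c$ be a copula density with $|c-1|\le\varepsilon\le\varepsilon_0$, let $k,M\ge1$ be integers, and write $n^*=n^*(c;0.1,0.9)$.*

*(i) If $\rho_{\mathbf m}=0$ for all $\mathbf m\ne\mathbf 0$ with $\min(m_1,m_2)<k$, then $n^*\ge K^{-1}(\varepsilon^{-2}+k/\varepsilon)$, with $K$ absolute.*

*(ii) If $\sum_{1\le m_1,m_2\le Mk}\rho_{\mathbf m}^2\ge\varepsilon^2/M$, then $n^*\le K_M(\varepsilon^{-2}+k/\varepsilon)$, with $K_M$ depending only on $M$.*

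**Remark 3.** Both conditions hold, with $M=3$, for the checkerboard $1+\varepsilon s_k(u)s_k(v)$, where $s_k(u)=\operatorname{sign}\sin((k+1)\arccos(2u-1))$. Indeed, by the classical identities of $L^1$ approximation, $s_k$ is orthogonal to polynomials of degree less than $k$, and $\int s_kQ_k=\sqrt{2k+1}\binom{2k}{k}4^{-k}\ge\sqrt{2/\pi}$.

Ngounou Bakam and Pommeret work on ellipsoids, which in the isotropic case are
$$
\mathcal F_\beta(L)=\Big\{c:\sum_{\mathbf m}\rho_{\mathbf m}^2(1+m_1^\beta+m_2^\beta)<L\Big\},\qquad L>1 .
$$

**Corollary 2.** *If $\beta>2$, every sequence in $\mathcal F_\beta(L)$ that meets the assumptions of Proposition 2 satisfies (5). If $0<\beta<2$ and $\varepsilon_n=o(n^{-\beta/(\beta+2)})$, there are copula densities $c_n$, belonging to $\mathcal F_\beta(L)$ for large $n$, with $\|c_n-1\|_2=\varepsilon_n$ and $\mathcal P_n(c_n,\alpha)\to\alpha$.*

In the second case $\varepsilon_n$ may exceed $n^{-1/2}$ by a power of $n$, although the alternative is completely specified.

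## 4 Numerical values and comparisons

The following values are evaluations of the limit (2) at $\alpha=0.05$, not simulations.

| $z$ | 0.5 | 0.8 | 0.9 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|
| Limiting power | 0.07 | 0.13 | 0.18 | 0.35 | 1 |

With known margins the limiting power is $1$ in every column, since $n\rho^2\to\infty$. For $j=k=1000$, $\rho=0.05$ and power $0.95$, the asymptotic formulas give about $4{,}300$ observations with known margins and about $63{,}000$ with unknown margins.

## 5 Conclusion

A copula coefficient of degree well above $\sqrt n$ remains detectable from ranks, but only through terms of order two and higher in the rank likelihood. When both degrees are that large, and still $o(n)$, these terms accumulate into a sharp threshold. The envelope limits the power of every data-driven selection of coefficients used as a test.

Theorem 1 does not cover degrees of exact order $\sqrt n$, degrees of order $n$ or more, or dimensions above two. We also leave open whether a test that does not know the degrees can reach the same threshold.

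## APPENDIX: Proofs

The letter $K$ denotes constants that do not depend on $n\ge2$, and $(n)_d=n!/(n-d)!$. The vectors $U^1,U^2,\dots,V^1,V^2,\dots$ are independent ordered uniform samples, with $U^p=(U^p_1<\dots<U^p_n)$.

We use two standard facts. For a map $\mathbf i:\{1,\dots,d\}\to\{1,\dots,n\}$,
$$
\mathbf 1\{\mathbf i\text{ is injective}\}=\sum_{g\in\mathfrak S_d}\operatorname{sgn}(g)\,\mathbf 1\{\mathbf i\circ g=\mathbf i\}.\tag{6}
$$
For a martingale with initial value $Z_0$ and differences $Z_1,Z_2,\dots$, and for $\nu\ge2$ (Rio, 2009),
$$
\Big\|\sum_{i\ge0}Z_i\Big\|_\nu^2\le\nu\sum_{i\ge0}\|Z_i\|_\nu^2 .\tag{7}
$$

We begin with three lemmas. The first is a one-sided form of the approximation of permanents studied by McCullagh (2014).

**Lemma 1.** *Let $A$ be an $n\times n$ matrix with $|A_{il}-1|\le1/200$ and mean entry $\bar A$. Then*
$$
\mathbb E_0\prod_iA_{i\tau(i)}\le2\exp\{n(\bar A-1)\}.
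$$

*Proof.* By Sinkhorn's scaling theorem, $A_{il}=x_iy_lB_{il}$, where all terms are positive and every row and column of $B$ has mean $1$. Jensen's inequality gives
$$
\log\prod_ix_iy_i=\frac1n\sum_{i,l}B_{il}\log\frac{A_{il}}{B_{il}}\le n\log\bar A\le n(\bar A-1).
$$
The cross ratios of $A$ and $B$ agree, so $B_{il}B_{i'l'}/(B_{il'}B_{i'l})$ lies between $(199/201)^2$ and its inverse. Multiplying out and averaging over $i',l'$ shows that $Z_{il}=B_{il}-1$ satisfies $|Z_{il}|\le1/40$. Now
$$
\mathbb E_0\prod_iB_{i\tau(i)}=\sum_{d=0}^n\frac1{d!\,(n)_d}\sum_{\mathbf i,\mathbf l\text{ injective}}\ \prod_{t=1}^dZ_{i_tl_t}.\tag{8}
$$
Apply (6) to $\mathbf i$ and to $\mathbf l$. The rows and columns of $Z$ sum to zero, so only permutations without fixed points contribute. The inner sum is thus at most $40^{-d}D_d^2$ in modulus, where $D_d=\sum_g n^{\#\text{cycles}(g)}$ over these permutations.

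We have $D_0=1$, $D_1=0$ and $D_d=(d-1)(D_{d-1}+nD_{d-2})$. By induction, $D_d\le(2\sqrt n)^d\sqrt{d!}$ for $d\le n$. Since $(n)_d\ge(n/e)^d$, the sum (8) is at most $\sum_d(e/10)^d<2$. ∎

For a finite signed measure $\mu$ on $\mathbb R$, put
$$
N_\omega(\mu)=\min\{|\mu|(\mathbb R),\ \mathrm{BV}(\mu)/\omega\},
$$
where $\mathrm{BV}(\mu)$ is the variation of the density of $\mu$, and is infinite if there is no density. Functions on $[0,1]$ or $[0,1]^2$ are extended by zero.

**Lemma 2.** *Let $\nu\ge2$.*

*(a) Suppose that $|\int a\,d\mu|\le N_\omega(\mu)$ for all $\mu$. Let $I$ consist of the first $m$ or the last $m$ indices, with $m\le\lceil n/2\rceil$. For $r\ge2$,*
$$
\Big\|\sum_{i\in I}\prod_{p=1}^ra(U_i^p)\Big\|_\nu\le K_r\sqrt{\nu m}\,(1+n/\omega).
$$

*(b) Suppose that $|\iint f\,d\mu\,d\mu'|\le\varepsilon N_\omega(\mu)N_\omega(\mu')$ for all $\mu,\mu'$. Then*
$$
\Big\|\sum_{i,l=1}^nf(U_i^1,V_l^1)f(U_i^2,V_l^2)\Big\|_\nu\le K\nu\,n\varepsilon^2(1+n/\omega)^2 .
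$$

*Proof.* (a) By reflection, we may take the first $m$ indices. The density of $(nU_i^p)_{i\le m}$ with respect to a random walk $(S_i)_{i\le m}$ with standard exponential steps is $(n)_mn^{-m}(1-S_m/n)_+^{n-m}e^{S_m}$. It is largest at $S_m=m$, where Stirling's formula bounds it by $K$. We may therefore replace the $U^p$ by independent walks $S^p/n$.

Condition on the integer parts of all steps. The fractional parts remain independent, with a common log-concave density on $[0,1]$. Let $\mu_l$ be the law of a sum of $l$ of them, divided by $n$. For $l\ge1$ its density is unimodal and bounded by $Kn/\sqrt l$, so $\mathrm{BV}(\mu_l)\le Kn/\sqrt l$.

Let $\mu_l'$ be a translate of $\mu_l$ by at most $1/n$, and put $\ell=n/\omega$. Writing $\mu_l$ as a convolution of two nearly equal parts, we get for $l\ge2$
$$
N_\omega(\mu_l)\le K\min(1,\ell/\sqrt l),\qquad N_\omega(\mu_l-\mu_l')\le Kl^{-1/2}\min(1,\ell/\sqrt l).
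$$
The first bound also holds for $l=1$.

Let $O=\sum_{i\le m}\delta_{(S_i^1,\dots,S_i^r)/n}$, and let $O=O_0+\dots+O_m$ be its martingale decomposition along the steps. Give a product of $r$ measures the weight $\prod_pN_\omega(\cdot)$.

For $i\ge1$, $O_i$ is an average of the changes in the conditional mean of $O$ caused by resampling step $i$. At lag $l$, this change telescopes into $r$ products. Each has one factor of type $\mu_l-\mu_l'$, and its other factors are translates of $\mu_l$. Hence $O_i$ is a mixture of products of total weight at most
$$
K_r+K_r\sum_{l\ge2}l^{-1/2}\min(1,\ell^2/l)\le K_r(1+\ell).
$$
Likewise, $O_0$ has total weight at most $K_r\sum_{l\le m}\ell/\sqrt l\le K_r\ell\sqrt m$. These weights bound $|\int a^{\otimes r}dO_i|$, and (7) gives the claim.

(b) Split both ranges of summation in halves, and make the same reductions with $r=2$ in each variable. Each of the four sums has the form $\sum_{i,l}\iint f\otimes f\,dO_i\,dO'_l$. Each term is bounded by $\varepsilon^2$ times the product of the two weights. Apply (7) in $i$ and then in $l$. ∎

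For a factor $a$ and a finite set $S$ of superscripts, define the *overlap*
$$
X_S=\sum_{i=1}^n\prod_{p\in S}a(U_i^p).
$$

**Lemma 3.** *Let $a$ be slow or fast, and write $\sigma=\sigma_a$. Let $\xi=1$ if $a$ is slow, and $\xi\sim N(0,1)$ if it is fast.*

*(P1) For $|S|\ge2$, $X_S/\sigma$ is bounded in every $L^\nu$.*

*(P2) For every $r$, the variables $X_{pq}/\sigma$, $1\le p<q\le r$, converge jointly in law to independent copies of $\xi$.*

*(P3) Let $t>0$, with $t<1$ if $a$ is fast. For every $\eta>0$ there are events $G$, depending on the ordered sample and on auxiliary randomness, such that $\mathbb P(G)\ge1-\eta$ for large $n$ and*
$$
\limsup_n\mathbb E\big[\mathbf 1_{G^1\cap G^2}\exp\{tX_{12}^2/(2\sigma^2)\}\big]<\infty .
$$
*Here $G^p$ is the copy of $G$ attached to $U^p$.*

*Proof.* If $a$ is slow, then $|X_S|\le K\sigma$, which gives (P1) and (P3). Also $\max_i|U_i^p-U_i^q|=O_{\mathbb P}(n^{-1/2})$, so (P2) follows from the law of large numbers.

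Let $a$ be fast and put $\theta=\omega/n$. Then $\theta\to0$, $\theta\sqrt n\to\infty$ and $\sigma=\kappa\sqrt n/\theta$. In particular,
$$
\sqrt n=o(\sigma),\qquad\theta^{-2}=o(\sigma).
$$
Integration by parts shows that the primitive of $a$ is $O(1/\omega)$. Hence $|\int a\,d\mu|\le KN_\omega(\mu)$, and Lemma 2(a) gives (P1).

Fix a small $\eta>0$ and put $m=\lfloor(1-\eta)n\rfloor$. The part $X_{pq}^{\rm end}$ of $X_{pq}$ with $i>m$ satisfies
$$
\|X_{pq}^{\rm end}\|_\nu\le K\sqrt{\nu\eta}\,\sigma,\tag{9}
$$
with $K$ independent of $\eta$. In the rest of the proof, constants may depend on $\eta$.

*Step 1: coupling with independent phase increments.* By Rényi's representation, $U_i=1-e^{-T_i}$, where $T_i=\sum_{l\le i}E_l/(n-l+1)$ and the $E_l$ are independent standard exponentials. For $i\le m$ we have $t_i:=\mathbb ET_i=-\log(1-i/n)+O(1/n)$.

Choose $\Theta\in C^2(\mathbb R)$ equal to $\Psi(1-e^{-t})$ on $[0,\log(2/\eta)]$, with $\Theta'>0$ and with $\Theta'$, $1/\Theta'$ and $\Theta''$ bounded. The sequence $W_i=\Theta(T_i)$ is a Markov chain. Given the past, $W_i$ has hazard rate $(n-i+1)/\Theta'(t)$ at the point $\Theta(t)$, for $t>T_{i-1}$.

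Choose $\delta_n$ with $n^{-1/2}\ll\delta_n\ll\min(\theta,\theta^{-1}n^{-1/2})$. Divide $\{1,\dots,m\}$ into $B$ consecutive blocks of nearly equal length. Define a second chain $\widetilde W$, with the same starting point, as follows. For $i$ in a block $(i_0,i_1]$, its hazard rate is the constant
$$
(n-i+1)/\Theta'(t_i+\zeta),
$$
where $\zeta$ is $\Theta^{-1}(\widetilde W_{i_0})-t_{i_0}$ clipped to $[-\delta_n,\delta_n]$.

The relative entropy between laws with hazard rates $h$ and $\tilde h$ is the expected integral of $h\{\tilde h/h-1-\log(\tilde h/h)\}$ up to the jump. Evaluating $\zeta$ along the path of $W$, we obtain
$$
\mathrm{KL}(W\,\|\,\widetilde W)\le K\sum_{i\le m}\mathbb E\Big[E_i\sup_{T_{i-1}\le t\le T_i}(t-t_i-\zeta)^2\Big]\le K/B+o(1).
$$
Indeed, the variance accumulated within a block is $O(1/(Bn))$, and the mean squared clipping error is at most $\delta_n^{-2}\mathbb E(T_{i_0}-t_{i_0})^4=o(1/n)$.

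Fix $B$ large. By Pinsker's inequality, the chains can be coupled so that they coincide with probability at least $1-\eta/2$. Let $G$ be the event that they coincide and that $\max_{i\le m}|T_i-t_i|\le\delta_n$. By Kolmogorov's inequality, $\mathbb P(G)\ge1-\eta$ for large $n$.

Put $\varphi_i=\omega\widetilde W_i+\psi_n$ and $w_i=A(i/n)^2$. Uniformly on $G^p\cap G^q$,
$$
X_{pq}=X_{pq}^-+X_{pq}^++X_{pq}^{\rm end}+o(\sigma),\qquad X_{pq}^\pm=\sum_{i\le m}w_i\cos(\varphi_i^p\pm\varphi_i^q),\tag{10}
$$
because the error is $O(n\delta_n+n/\omega)$.

Given the past at the start of a block, the increments of the phases in that block are independent. They have the form $\theta_i^pE_i^p$, with $E_i^p$ standard exponential and
$$
\theta_i^p=\theta_i+o(\theta^2),\qquad\theta_i:=\theta\Psi'(i/n),\qquad|\theta_{i+1}^p-\theta_i^p|\le K\theta/n .\tag{11}
$$
All estimates below are uniform in this past.

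*Step 2: a martingale decomposition.* In a block $(i_0,i_1]$, put $\Delta_i=\varphi_i^p\pm\varphi_i^q$. Write $\mathrm i=\sqrt{-1}$ and define
$$
\lambda_i=\mathbb Ee^{\mathrm i(\Delta_i-\Delta_{i-1})}=\frac1{(1-\mathrm i\theta_i^p)(1\mp\mathrm i\theta_i^q)},\qquad h_i=\sum_{l=i}^{i_1}w_l\lambda_{i+1}\cdots\lambda_l .
$$
Since $h_i=w_i+\lambda_{i+1}h_{i+1}$, with $h_{i_1+1}=0$,
$$
\sum_iw_ie^{\mathrm i\Delta_i}=h_{i_0+1}\lambda_{i_0+1}e^{\mathrm i\Delta_{i_0}}+\sum_ih_i\big(e^{\mathrm i\Delta_i}-\lambda_ie^{\mathrm i\Delta_{i-1}}\big).\tag{12}
$$
The last sum is a martingale.

For the plus sign, $|1-\lambda_l|\asymp\theta$. By (11), the sequence $w_l\lambda_l/(1-\lambda_l)$ has supremum and variation $O(1/\theta)$. Summation by parts gives $|h_i|\le K/\theta$, so the martingale differences are bounded by $K(1+E_i^p+E_i^q)$. Consequently
$$
\mathbb Ee^{sX_{pq}^+}\le\exp\{K(ns^2+|s|/\theta)\}\tag{13}
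$$
for $|s|$ below a positive constant. It holds for all other $s$ as well, since $|X_{pq}^+|\le Kn$. Thus $X_{pq}^+/\sigma$ tends to zero in sub-Gaussian norm.

*Step 3: proof of (P2).* For the minus sign, (11) gives $\lambda_i=1-\theta_i^2+o(\theta^2)$. Hence $|h_i|\le K\theta^{-2}$, and the first term in (12) is $o(\sigma)$. Moreover $h_i=w_i/\theta_i^2+o(\theta^{-2})$, except for the last $\sqrt n/\theta=o(n)$ indices of the block.

All martingale differences are $O(1/\theta)$ in conditional $L^4$. Outside the exceptional indices, their real parts are
$$
-\frac{w_i}{\theta_i}\sin(\varphi_{i-1}^p-\varphi_{i-1}^q)\,(E_i^p-E_i^q)+o(1/\theta)
$$
in that norm. The leading term has conditional variance $(w_i/\theta_i)^2(1-\cos2\Delta_{i-1})$. For two different pairs, the conditional covariance of the leading terms is $(w_i/\theta_i)^2$ times a combination of nonconstant characters $\exp(\mathrm i\sum_pk_p\varphi_{i-1}^p)$, with $k_p\in\mathbb Z$.

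The conditional mean of a nonconstant character $l$ steps ahead has modulus at most $(1+\theta^2/K)^{-l/2}$. Its sum over a block, with bounded weights, therefore has second moment $O(n\theta^{-2})=o(n^2)$. So the sum of the conditional covariance matrices, divided by $\sigma^2$, converges in probability to the identity matrix times
$$
\kappa^{-2}\int_0^{1-\eta}A^4/\Psi'^2 .
$$
Lyapunov's condition holds, since $n\theta^{-4}=o(\sigma^4)$. The martingale central limit theorem thus applies jointly to the $X_{pq}^-/\sigma$. Using (9), (10) and (13), and letting $\eta\to0$, we get (P2).

*Step 4: proof of (P3).* We need a sub-Gaussian bound for $X_{12}^-$ with the exact variance. We use an operator comparison in the spirit of León and Perron (2004).

In a given block, let $\theta_*$ be the smallest of the $\theta_i^1$ and $\theta_i^2$, and put $\gamma=\theta_*^2/(1+\theta_*^2)$. Let $P_i$ be the transition operator of $\Delta_i$ modulo $2\pi$, acting on $L^2$ of the uniform probability on the circle. Its $k$th Fourier multiplier has modulus at most $(1+k^2\theta_*^2)^{-1}$.

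Let $R$ fix the constants and multiply their orthogonal complement by $\sqrt{1-\gamma}$. Then $P_i=RJ_iR$ with $\|J_i\|\le1$. Let $M_s$ be multiplication by $e^{s\cos}$. We claim that
$$
\|RM_sR\|\le\exp\{s^2/(2\gamma)\}.\tag{14}
$$
The left side equals $\|M_s^{1/2}R^2M_s^{1/2}\|$, which is the supremum of $\langle g,R^2g\rangle/\langle g,M_{-s}g\rangle$ over real $g$ of norm $1$. Let $y$ be the norm of the nonconstant part of $g$, and let $g_k$ be its Fourier coefficients. The numerator is $1-\gamma y^2$, and
$$
\Big|\int g^2\cos\Big|=2\Big|\operatorname{Re}\sum_{k\ge0}g_k\bar g_{k+1}\Big|\le\sqrt2\,y .
$$
By Jensen's inequality, the denominator is at least $e^{-\sqrt2|s|y}$. The ratio is thus at most $\exp(\sqrt2|s|y-\gamma y^2)$, which proves (14).

After the first $\lceil\theta^{-2}\rceil$ steps of the block, $\Delta$ has a density whose squared $L^2$ norm is at most $\sum_k(1+k^2/K)^{-1}\le K$. These steps contribute $O(\theta^{-2})=o(\sigma)$ to $X_{12}^-$. For the remaining steps, the Laplace transform is the scalar product of this density with $\prod_i(P_iM_{sw_i})1$. Since $R1=1$, (14) bounds it by $K\exp\{s^2\sum_iw_i^2/(2\gamma)\}$.

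Summed over all blocks, $\sum_iw_i^2/\gamma\le\{1+O(1/B)+o(1)\}\sigma^2$. Taking $B$ large enough, we get, for large $n$ and all real $s$,
$$
\mathbb E\exp(sX_{12}^-/\sigma)\le K\exp\{(1+\eta)s^2/2\}.
$$
Integration against a Gaussian density in $s$ shows that $\mathbb E\exp\{t'(X_{12}^-)^2/(2\sigma^2)\}$ is bounded whenever $t'(1+\eta)<1$.

By (9) and (13), the other terms in (10), divided by $\sigma$, have sub-Gaussian norm at most $K\sqrt\eta+o(1)$, with $K$ independent of $\eta$. Given $t<1$, Hölder's inequality now yields (P3) for all small $\eta$, and hence for all $\eta$. ∎

### Proof of Proposition 1

We use Ramsey's theorem as in Moran et al. (1985). Fix a large integer $M$, and write $MU=I-1+U'$ and $MV=J-1+V'$, with $I,J\in\{1,\dots,M\}$ and $U',V'\in[0,1)$. For integers $x_1<\dots<x_M$ and $y_1<\dots<y_M$, the pair $(x_I+U',y_J+V')$ has continuous margins and the same copula as $(U,V)$.

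Let $c_M$ be the average of $c$ on the cells of the $M\times M$ grid. Replacing $c$ by $c_M$ changes the law of the sample by at most $n\|c-c_M\|_1\to0$. Under $c_M$, and under independence, the fractional parts are independent uniforms, independent of the integer parts.

Average the test over the fractional parts. When the integer parts have no ties, the result depends on two $n$-sets of integers and on $\tau$. Colour each pair of $n$-sets by its $n!$ values, rounded to within $1/M$.

The product Ramsey theorem (Graham et al., 1990, Section 5.1) provides two $M$-sets all of whose pairs of $n$-subsets have the same colour. Use them as the $x$'s and $y$'s. Ties have probability at most $n^2/M$. So there is a rank test whose level and power differ from those of the given test, at these margins, by $o(1)$ as $M\to\infty$. The claim follows because $\mathcal P_n$ is continuous in $\alpha$. ∎

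### Proof of Proposition 2

Put $f=c_n-1$, and let $S$ be the sum of $f(U,V)$ over the sample. Under $\mathbb P_0$, $S$ tends in law to $N(0,h^2)$ and has bounded fourth moments. The full likelihood ratio is $\Lambda_n=\exp(S-h^2/2+o_{\mathbb P}(1))$, and $L_n=\mathbb E_0(\Lambda_n\mid\tau)$.

We first show that the stated convergence of the power is equivalent to $\mathbb E_0\operatorname{Var}(S\mid\tau)\to0$. This condition is sufficient, because one can reject for large $\mathbb E_0(S\mid\tau)$.

Conversely, $\mathcal P_n(c_n,\cdot)$ is the integral of the decreasing quantile function of $L_n$. Its convergence implies that $L_n$ has the same lognormal limit as $\Lambda_n$. Therefore
$$
\mathbb E_0\big[(\sqrt{\Lambda_n}-\sqrt{L_n})^2/\sqrt{L_n}\big]=2\big(\mathbb E_0\sqrt{L_n}-\mathbb E_0\sqrt{\Lambda_n}\big)\to0 .
$$
So $S$ differs from a function of $\tau$ by $o_{\mathbb P}(1)$. The fourth moment bound then gives $\mathbb E_0\operatorname{Var}(S\mid\tau)\to0$.

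Now $\mathbb E_0(S\mid\tau)=\sum_iF_{i\tau(i)}$, where $F_{il}=\mathbb Ef(U_i^1,V_l^1)$ has zero row and column sums. Its variance is $(n-1)^{-1}\sum_{i,l}F_{il}^2$. The Legendre polynomials diagonalise the Bernstein–Durrmeyer operator (Derriennic, 1981), which means that
$$
\frac1n\sum_i\mathbb EQ_m(U_i^1)\,\mathbb EQ_{m'}(U_i^1)=\delta_{mm'}\lambda_m,\qquad\lambda_m=\prod_{l=1}^m\frac{n-l}{n+l}.
$$
Hence
$$
\mathbb E_0\operatorname{Var}(S\mid\tau)=n\sum_{\mathbf m}\rho_{\mathbf m}^2(1-\lambda_{m_1}\lambda_{m_2})+O(1/n).
$$
Finally, $(1-2m^2/n)_+\le\lambda_m\le e^{-m^2/(2n)}$, so this tends to zero exactly when (5) holds. ∎

### Proof of Theorem 1

Changing the sign of $a$ if necessary, we assume $\rho_n\ge0$. Put
$$
\hat a_i^p=(\sqrt n/\sigma_a)^{1/2}a(U_i^p),\qquad\hat a_i^S=\prod_{p\in S}\hat a_i^p,\qquad x_S=n^{-1/2}\sum_i\hat a_i^S .
$$
Define $\hat b$ and $y_S$ in the same way from $b$ and the $V^p$. The variables $\hat a_i^p$ and $\hat b_l^p$ tend to zero uniformly. We have $L_n=L(z_n)$, where
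$$
L(z)=\mathbb E\prod_i\big(1+z\hat a_i^1\hat b_{\tau(i)}^1\big)=\sum_dz^dL^{(d)},
$$
the expectation being taken with $\tau$ fixed.

Note that $x_{pq}=X_{pq}/\sigma_a$. For $|S|\ge3$, (P1) shows that $x_S\to0$ in every $L^\nu$. For $|S|=1$, $X_S$ is a sum of bounded independent centred variables, so $x_S\to0$ in sub-Gaussian norm.

Let $\xi$ and $\xi'$ be independent, with the laws given by Lemma 3 for $a$ and $b$. Put
$$
v(t)=\log\mathbb Ee^{t\xi\xi'}=\sum_{l\ge1}v_lt^l .
$$
In the three cases, $v(t)$ equals $t$, $t^2/2$ and $-\frac12\log(1-t^2)$. Thus $v_l\ge0$ and $\mathcal V=v(z^2)$.

*Step 1: convergence of the Taylor coefficients.* Expanding as in (8),
$$
\mathbb E_0\prod_{p=1}^rL(\zeta_p)=\sum_{m=0}^n\frac{n^m}{m!\,(n)_m}\sum_{S_1,\dots,S_m}\zeta^{S_1}\cdots\zeta^{S_m}\;\mathbb E\mathcal A(S_1,\dots,S_m)\;\mathbb E\mathcal B(S_1,\dots,S_m).\tag{15}
$$
Here the $S_t$ are nonempty subsets of $\{1,\dots,r\}$, $\zeta^S=\prod_{p\in S}\zeta_p$, and
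$$
\mathcal A(S_1,\dots,S_m)=n^{-m/2}\sum_{\mathbf i\text{ injective}}\ \prod_{t=1}^m\hat a_{i_t}^{S_t}.
$$
The quantity $\mathcal B$ is defined likewise from $\hat b$.

By (6), $\mathcal A$ is a signed sum of products over the cycles of a permutation. A cycle of length $l\ge2$ contributes a factor of modulus at most $n^{1-l/2}\max|\hat a|^l$, which tends to zero. A fixed point $t$ contributes $x_{S_t}$. Hence $\mathcal A=\prod_tx_{S_t}+o(1)$ in $L^1$, and only terms in which every $S_t$ is a pair survive.

By (P1) and (P2), each coefficient of (15) therefore converges to the corresponding coefficient of
$$
\prod_{p<q}\mathbb Ee^{\zeta_p\zeta_q\xi\xi'}=\exp\sum_{p<q}v(\zeta_p\zeta_q).
$$
As a power series this equals $\mathbb E\prod_p\Lambda(\zeta_p)$, where
$$
\Lambda(\zeta)=\exp\Big\{\sum_{l\ge1}\sqrt{v_l}\,\zeta^lg_l-\tfrac12v(\zeta^2)\Big\}=\sum_d\zeta^d\Lambda^{(d)}
$$
and the $g_l$ are independent standard normal variables. So all joint moments of the $L^{(d)}$ converge to those of the $\Lambda^{(d)}$.

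Since $L^{(0)}=1$, the coefficients of the formal series $\log L$ are polynomials in the $L^{(d)}$. Their joint moments thus converge to those of a Gaussian family, and they converge in law. Exponentiating, we get for each $D$
$$
(L^{(d)})_{d\le D}\to(\Lambda^{(d)})_{d\le D}\quad\text{in law}.\tag{16}
$$

*Step 2: a uniform bound on the coefficients.* Assume that we are in one of the three cases of (i). Choose $s,s'>0$ with $ss'>z^2$, where $s<1$ if $a$ is fast and $s'<1$ if $b$ is fast. Fix $\eta\le1/4$. Let $G$ and $H$ be given by (P3) for $a$ and $b$, with $t$ slightly larger than $s^2$ and $s'^2$ respectively. Define $L_{GH}(z)$ and its coefficients $L_{GH}^{(d)}$ by inserting $\mathbf 1_{G^1}\mathbf 1_{H^1}$ in the expectation defining $L(z)$.

Let $R$ and $R'$ be the two rank vectors of the sample. They are independent and uniform under $\mathbb P_0$. For $I,J\subset\{1,\dots,n\}$, put
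$$
\phi_I(R)=\mathbb E\Big[\mathbf 1_{G^1}\prod_{i\in I}\hat a_{R_i}^1\,\Big|\,R\Big],\qquad\Gamma_{IJ}=\mathbb E_0\,\phi_I\phi_J .
$$
Define $\phi'_I(R')$ and $\Gamma'_{IJ}$ likewise from $b$ and $H$. Then $L_{GH}^{(d)}=\sum_{|I|=d}\phi_I\phi'_I$, and so
$$
\|L_{GH}^{(d)}\|_2^2=\sum_{|I|=|J|=d}\Gamma_{IJ}\Gamma'_{IJ}.\tag{17}
$$

Consider the symmetric model in which $(a,G)$ is used in both variables. There the second moment of the truncated likelihood ratio at $s$ is $\sum_{I,J}s^{|I|+|J|}\Gamma_{IJ}^2$, a sum of nonnegative terms. Apply Lemma 1 given the four ordered samples. With primes denoting an independent copy, the exponent $n(\bar A-1)$ is
$$
sx_1x_1'+sx_2x_2'+s^2x_{12}x_{12}' .
$$
Since $xx'\le(x^2+x'^2)/2$, we obtain for large $n$
$$
\sum_{I,J}s^{|I|+|J|}\Gamma_{IJ}^2\le2\Big(\mathbb E\big[\mathbf 1_{G^1\cap G^2}\,e^{s(x_1^2+x_2^2)/2+s^2x_{12}^2/2}\big]\Big)^2\le K,
$$
by (P3) and Hölder's inequality. The same holds for $\Gamma'$ and $s'$. The Cauchy–Schwarz inequality in (17) gives
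$$
\|L_{GH}^{(d)}\|_2\le K(ss')^{-d/2}\quad\text{for all }d\text{ and all large }n.\tag{18}
$$

*Step 3: the truncation only rescales each coefficient.* We use the four-cycle criterion for quasirandomness (Chung et al., 1989). Fix $d$, and view $k_{pq}=x_{pq}^d-\mathbb E\xi^d$ as a symmetric kernel in $(U^p,U^q)$. The trace of its fourth power is $\mathbb E\,k_{12}k_{23}k_{34}k_{14}$, which tends to zero by (P1) and (P2). So its operator norm tends to zero. For any sequences of events $G$ and $\bar G$ it follows that
$$
\mathbb E\big[\mathbf 1_{G^1}\mathbf 1_{\bar G^2}\,x_{12}^d\big]=\mathbb P(G)\,\mathbb P(\bar G)\,\mathbb E\xi^d+o(1).
$$
Repeating Step 1 with $r=2$ and with indicators inserted gives
$$
\mathbb E_0L_{GH}^{(d)}L_{\bar G\bar H}^{(d)}=\mathbb P(G)\mathbb P(H)\mathbb P(\bar G)\mathbb P(\bar H)\,\frac{\mathbb E(\xi\xi')^d}{d!}+o(1).
$$
Any of these events may be the whole space. Put $\widetilde L=L_{GH}/(\mathbb P(G)\mathbb P(H))$. Expanding the square, we get
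$$
\|\widetilde L^{(d)}-L^{(d)}\|_2\to0\quad\text{for each }d.\tag{19}
$$

*Step 4: conclusion.* Under $\mathbb P_0$, the product defining $L(\pm z_n)$ is nonnegative and has conditional mean $1$ given either ordered sample. Hence $\mathbb E_0|L-L_{GH}|\le2\eta$ and $\mathbb E_0|L-\widetilde L|\le6\eta$ at $\pm z_n$. With (18) and (19),
$$
\limsup_n\mathbb E_0\Big|L(\pm z_n)-\sum_{d\le D}(\pm z_n)^dL^{(d)}\Big|\le6\eta+K\sum_{d>D}\Big(\frac{z^2}{ss'}\Big)^{d/2}.\tag{20}
$$
Let $D\to\infty$ and then $\eta\to0$. The left side does not depend on $\eta$, so it tends to zero as $D\to\infty$.

The Taylor series of $\Lambda$ converges almost surely at $z$. By (16) and (20), $L_n\to\Lambda(z)$ in law, and $\log\Lambda(z)\sim N(-\mathcal V/2,\mathcal V)$. Since $\mathbb E\Lambda(z)=1$, the $L_n$ are uniformly integrable, and the Neyman–Pearson lemma gives the limiting power. The test based on $T_{n,D}$ loses at most $\mathbb E_0|L_n-T_{n,D}|$ in power. This proves (i).

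If a factor is fast, then $v$ is even, and so is $\Lambda$. The odd coefficients $L^{(d)}$ then tend to zero in $L^2$. By (20), $\mathbb E_0|L(z_n)-L(-z_n)|\to0$, which is (ii).

For (iii), fix $z'\in(0,1)$ and use a subsample of size $\lfloor nz'/z\rfloor$. Both factors remain fast. For two fast factors $z_n$ is proportional to the sample size, so it now tends to $z'$. By (i),
$$
\liminf_n\mathcal P_n(c_n,\alpha)\ge\Phi\Big(\sqrt{-\tfrac12\log(1-z'^4)}-q_\alpha\Big).
$$
Let $z'\uparrow1$. ∎

### Proof of Corollary 1

If $k|\rho|\to0$ and $n\sim z^2/\rho^2$, both factors are slow. If $k|\rho|\to\infty$ and $n\sim z\pi k/|\rho|$, both are fast. In each case $z_n\to z$. The limiting power is strictly increasing in $z$ on the range covered by Theorem 1(i), and equals $\gamma$ when $\mathcal V=h^2$. Monotonicity in $n$ completes the proof. ∎

### Proof of Theorem 2

Put $f=c-1$.

*(i)* Power $0.9$ at level $0.1$ requires $\mathbb E_0|L_n-1|\ge1.6$, and so $\mathbb E_0L_n^2>3$. Since $\mathbb E_0L_n^2\le(1+\varepsilon^2)^n$, we need $n>\varepsilon^{-2}$.

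After a change on a null set, $f$ is orthogonal to polynomials of degree less than $k$ on every horizontal and every vertical line. By Jackson's theorem in $L^1$ (DeVore and Lorentz, 1993, Chapter 7), a function of variation $V$ on $[0,1]$ is within $KV/k$ of such a polynomial. Subtracting a polynomial density, possibly zero, from each of $\mu$ and $\mu'$ gives
$$
\Big|\iint f\,d\mu\,d\mu'\Big|\le K\varepsilon N_k(\mu)N_k(\mu').
$$

Apply Lemma 1 to $A_{il}=c(U_i^1,V_l^1)\,c(U_i^2,V_l^2)$. By (3), $\mathbb E_0L_n^2\le2\,\mathbb Ee^Z$, where
$$
Z=\frac1n\sum_{i,l}\big\{f(U_i^1,V_l^1)+f(U_i^2,V_l^2)+f(U_i^1,V_l^1)f(U_i^2,V_l^2)\big\}.
$$
The first two sums do not depend on the ordering of the samples. In terms of the unordered samples they are martingales in each index, so (7), used twice, bounds each contribution by $\nu\varepsilon$ in $L^\nu$. With Lemma 2(b),
$$
\|Z\|_\nu\le K\nu\{\varepsilon+\varepsilon^2(1+n/k)^2\}.
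$$
If $\varepsilon_0$ and $n\varepsilon/k$ are below a small absolute constant, then $\mathbb Ee^Z\le3/2$, and so $\mathbb E_0L_n^2\le3$. This proves (i).

*(ii)* Assume $n\ge K_M(\varepsilon^{-2}+k/\varepsilon)$, with $K_M$ large.

*Reduction to a grid.* Let $p$ be the normalised projection of $f$ on polynomials of degree at most $Mk$ in each variable. Then $\|p\|_2=1$ and $\int fp\ge\varepsilon/\sqrt M$. Legendre's equation gives $\int u(1-u)(\partial_up)^2\le2M^2k^2$, and likewise in $v$.

Let $p_N$ and $g$ be the averages of $p$ and $f$ on the cells of the $N\times N$ grid. Use the Cauchy–Schwarz inequality on the cells within distance $t$ of the boundary, and Poincaré's inequality on the others. This gives
$$
\|p-p_N\|_1\le2\sqrt{t+1/N}+KMk/(N\sqrt t).
$$
Choose $t$, and then the integer $N/k$, depending only on $M$, so that this is at most $1/(2\sqrt M)$. Then $\|g\|_2\ge\int fp_N\ge\varepsilon/(2\sqrt M)$. With $\delta=1/(16M)$, we get
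$$
\int fg=\|g\|_2^2\ge4\delta\varepsilon^2 .
$$

*A net for the order statistics.* Let $\eta$ be a small constant depending on $M$. Put $h=\eta^2/N$, $b=\lceil n^2h^2\rceil$ and $J=\lfloor n/b\rfloor$. We have $nh\ge1$. For the order statistics $U_{(i)}$ of the sample, put
$$
\zeta_i=U_{(i)}-i/(n+1),\qquad\zeta_0=0,\qquad r_s=\lfloor\zeta_{sb}/h\rfloor\quad(0\le s\le J).
$$
Since $\mathbb E(\zeta_i-\zeta_l)^2\le|i-l|/n^2$, we have $\mathbb E|r_s-r_{s-1}|\le3$. So, with probability at least $0.99$, $(r_s)$ belongs to the set $\mathcal N$ of integer sequences starting at $0$ with $\sum_s|r_s-r_{s-1}|\le300J$. Counting gives
$$
\log|\mathcal N|\le KJ\le KN^2/(\eta^4n).
$$

Each sequence defines positions $\hat u_i=i/(n+1)+hr_{\lfloor i/b\rfloor}$, clipped to $[0,1]$. For the true sequence, $\mathbb E|\hat u_i-U_{(i)}|\le3h$. Call $i$ *misplaced* if $\hat u_i$ and $U_{(i)}$ lie in different grid intervals. In that case either $|\hat u_i-U_{(i)}|>\eta/N$, or $U_{(i)}$ is within $\eta/N$ of a grid point. The expected number of misplaced indices is thus at most $5\eta n$. Define $\hat v_l$ in the same way.

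*The test.* For each pair of sequences in $\mathcal N$, let $H_{il}$ be $g(\hat u_i,\hat v_l)$ minus its mean over $i,l$, and put $T=\sum_iH_{i\tau(i)}$. Reject if some pair has $T>\delta n\varepsilon^2$.

We have $|H_{il}|\le2\varepsilon$. Put $\lambda=\delta/8$. Lemma 1 gives $\mathbb E_0e^{\lambda T}\le2e^{4\lambda^2n\varepsilon^2}$. The level is therefore at most $2|\mathcal N|^2e^{-\delta^2n\varepsilon^2/16}$, which is below $0.1$.

*The power.* Put $F_{il}=f(U_{(i)},V_{(l)})$. Let $\mathcal G$ be the event, determined by the two ordered samples, on which the following hold.

* Both true sequences lie in $\mathcal N$, and each has at most $500\eta n$ misplaced indices.
* The mean $\bar F$ of the $F_{il}$ satisfies $|\bar F|\le1/n$.
* The mean of $(fg)(U_{(i)},V_{(l)})$ over $i,l$ is at least $3\delta\varepsilon^2$.

Under $c$, the first condition fails with probability at most $0.04$. For the second, separate the $n$ terms in which both coordinates come from the same observation. The other terms are centred, and two of them are uncorrelated unless they involve the same two observations. So $\|n\bar F\|_2\le3\varepsilon$. The mean in the third condition is within $K\varepsilon^2/\sqrt n$ of $\int fg$ in $L^2$. Hence $\mathbb P_c(\mathcal G)\ge0.95$.

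On $\mathcal G$, take the true sequences. The mean of $F_{il}H_{il}$ is then at least
$$
3\delta\varepsilon^2-2000\eta\varepsilon^2-\varepsilon/n\ge2\delta\varepsilon^2 .
$$
Under $\mathbb P_0$, $\tau$ is independent of the ordered samples, and $d\mathbb P_c/d\mathbb P_0=\prod_i(1+F_{i\tau(i)})$. Apply Lemma 1 to $(1+F_{il})e^{-\lambda H_{il}}$, whose mean is at most $1+1/n-2\lambda\delta\varepsilon^2+5\lambda^2\varepsilon^2$. By Markov's inequality,
$$
\mathbb P_c(\mathcal G,\ T\le\delta n\varepsilon^2)\le2e\cdot\exp(-3\delta^2n\varepsilon^2/64)\le0.05 .
$$
The power is therefore at least $0.9$. ∎

### Proof of Corollary 2

For $\beta>2$, Hölder's inequality gives
$$
\sum_{\mathbf m}\rho_{\mathbf m}^2(m_1^2+m_2^2)\le K\Big(\sum_{\mathbf m\ne\mathbf 0}\rho_{\mathbf m}^2\Big)^{1-2/\beta}\to0,
$$
which implies (5).

For $\beta<2$, take (1) with $\rho=\varepsilon_n$ and $j=k=\lceil n^{2/(\beta+2)}\rceil$. Both factors are fast and $z=0$, so the power tends to $\alpha$ by Theorem 1. Let $\hat a_m$ be the Legendre coefficients of $a(u)=\sqrt2\cos(\pi ku)$. Then $\sum_m\hat a_m^2=1$ and
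$$
\sum_m\hat a_m^2m(m+1)=\int u(1-u)a'^2\le Kk^2 .
$$
By Jensen's inequality, $\sum_m\hat a_m^2m^\beta\le Kk^\beta$. The sum defining the ellipsoid is thus at most $1+K\varepsilon_n^2k^\beta$, which tends to $1<L$. ∎
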